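\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{\bf Neural Contextual Bandits Beyond the Kernel Regime:\\
Optimal Regret Exponents in Polynomial Time\\ Under Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what regret a polynomial-time algorithm can achieve over $T$ rounds when the mean reward of a contextual bandit is a neural network of fixed size on $d$-dimensional contexts. The answer depends on the activation. For every fixed architecture with real-analytic activations, of any depth, we obtain regret $\poly(d)\sqrt{T\log T}$ against an adaptive adversary whose contexts are perturbed by inverse-polynomially small noise. For ReLU networks this is impossible under the Learning With Errors (LWE) assumption, already with four neurons. For one hidden layer of $k\ge 3$ ReLU units, two arms and Gaussian contexts, we determine the best polynomial-time exponent of $T$ exactly: it is $1-1/(k-1)$. The upper bound is unconditional, and the lower bound follows from LWE. Our algorithms need no regression oracle, no tangent-kernel approximation and no non-degeneracy of the weights. For i.i.d.\ delays $\tau$ with finite mean, delayed feedback adds $O(\E[\tau]+\log T)$ to their regret, independently of $d$.
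\end{abstract}

\section{Introduction}

In a contextual bandit (CB), an agent repeatedly sees a feature vector in $\R^d$ for each of $K$ actions, chooses one, and earns a noisy reward. When the mean reward is linear, polynomial-time algorithms have regret $\poly(d)\sqrt T$ up to logarithms \cite{abbasi}, and late arrival of the rewards costs only an additive term \cite{howson,schlisselberg}.

Neural CBs aim to extend these guarantees to rewards that need a neural network to be represented. NeuralUCB \cite{zhou} and NeuralTS \cite{zhang} treat immediate feedback. For sub-exponential delays, Moghimi, Jose and Moothedath \cite{moghimi} give the bound $\tilde O(\tilde d\sqrt T+\tilde d^{3/2}D_+)$, where $D_+$ is a delay parameter and $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). Delayed dueling feedback is treated in \cite{wang}. These analyses linearize a very wide network at initialization. Both $\tilde d$ and the NTK norm of the reward may grow with $T$, and the bounds can then be linear in $T$ \cite{kassraie,deb}. They do not give regret $\poly(d)\sqrt T$ even for a reward with a few neurons. Reductions to regression do give this rate \cite{foster} and extend to delays \cite{levy}, but they call a regression oracle for a non-convex class.

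The closest results on efficient algorithms come from supervised learning. Kernel methods learn norm-bounded networks with suitable smooth activations in polynomial time, at rates slower than the parametric one \cite{sss,zlj}. Under Gaussian inputs, deep ReLU networks of fixed size can be learned to error $\epsilon$ in time polynomial in $d$ but exponential in $1/\epsilon$ \cite{ckm,dikr}. One hidden layer of $k$ bias-free units can be learned with $(dk/\epsilon)^{O(k)}$ samples and time \cite{dk}, improving on \cite{cdgkm}. Lattice-based hardness is known for periodic neurons \cite{szb} and for hidden layers whose width grows polynomially with $d$ \cite{lzz}. These results do not decide whether small networks admit square-root regret in polynomial time.

We make the following contributions.
\begin{enumerate}
\item For every fixed architecture with analytic activations, such as sigmoid, tanh, softplus or GELU, we give a polynomial-time algorithm with regret $(Kd\rho)^{O(1)}\sqrt{T\log T}$. The contexts are chosen by an adaptive adversary and perturbed at scale $1/\rho$.
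\item For one hidden layer of $k\ge3$ ReLU units, two arms and Gaussian contexts, we give a polynomial-time algorithm with regret $O(d^8T^{1-1/(k-1)+\gamma})$, for any fixed $\gamma>0$.
\item We prove that the exponent $1-1/(k-1)$ is optimal in polynomial time under LWE. On the same instances, unlimited computation gives the exponent $1/2$.
\end{enumerate}
In both upper bounds, delays cost a constant times the largest number of outstanding rewards.

{\bf Organization:} Section~\ref{sec:setting} describes the model. Section~\ref{sec:alg} presents the algorithms and the three theorems, which are proved in Sections~\ref{sec:analytic}--\ref{sec:lower}. Section~\ref{sec:conclusion} concludes.

\section{Problem Setting}\label{sec:setting}

\subsection{Neural Contextual Bandits}
Let $K\ge2$ and $T\ge3$. In round $t\le T$ the agent sees contexts $x_{t,1},\dots,x_{t,K}\in\R^d$, chooses $a_t$, and earns $r_t=h(x_{t,a_t})+\xi_t$. Its regret is
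\[
R_T=\E\sum_{t=1}^T\Bigl(\max_a h(x_{t,a})-h(x_{t,a_t})\Bigr).
\]
The unknown function $h$ belongs to one of two known classes.

\emph{Analytic networks.} Fix a real-analytic function $G:\R^k\times\R^p\to\R$. The class $\Ncal$ consists of the functions
\[
f(x)=G(Wx,\vartheta),\qquad W\in\R^{k\times d}\text{ with rows of norm at most }1,\quad \vartheta\in[-1,1]^p .
\]
Here $W$ is the first layer, and $\vartheta$ collects the biases and all later layers. This covers every fixed architecture with analytic activations. Any other fixed bound on the weights can be absorbed into $G$.

\emph{ReLU networks.} With $\sigma(y)=\max\{y,0\}$, the class $\mathcal R_k$ consists of the functions
\[
f(x)=\sum_{i=1}^kc_i\,\sigma(w_i\cdot x+b_i),\qquad |c_i|,\ \|w_i\|,\ |b_i|\le1 .
\]

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $G$ in the analytic case, and only on $k$ and the slack $\gamma$ in the ReLU case. We write $\|f\|_\infty$ for the supremum of $|f|$ on the unit ball. Running times count arithmetic operations and evaluations of fixed functions such as $G$ and $\nabla G$. All steps tolerate exponentially small numerical errors, so polynomially many bits of precision suffice.

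\subsection{Delayed Feedback}
The pair $(t,r_t)$ is revealed at the end of round $t+\tau_t$. The delays $\tau_t$ are non-negative integers, unknown to the agent and drawn before play from an arbitrary joint distribution. We condition on them throughout. Let
\[
D=\max_{t\le T}D_t,\qquad D_t=\#\{s\le t:s+\tau_s>t\}.
\]
For i.i.d.\ delays, $D_t$ is a sum of independent indicators with total mean at most $\E[\tau]$. Hence $\E e^{D_t}\le e^{2\E[\tau]}$, and
\begin{equation}\label{eq:D}
\E[D]\le 2\E[\tau]+\log T .
\end{equation}
The \emph{history} before round $t$ consists of the delays and all earlier contexts, actions, coins of the agent and rewards, whether revealed or not.

\subsection{Assumptions}
\begin{assumption}\label{as:noise}
Given the history, the contexts of round $t$ and the action $a_t$, the noise satisfies $\E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{assumption}

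For analytic networks we use a bounded-density model of smoothed analysis, as in \cite{beier}. Smoothed contexts were used for greedy linear CBs in \cite{kannan}.

\begin{assumption}\label{as:smooth}
There is a known $\rho\ge1$ such that, given the history, each $x_{t,a}$ lies in the unit ball, and each of its coordinates has conditional density at most $\rho$ given its other coordinates.
\end{assumption}

For example, an adaptive adversary may choose any points of norm at most $1/2$, after which each coordinate is perturbed uniformly in a centred interval of length $1/\rho\le d^{-1/2}$. The contexts of different arms may be dependent.

For ReLU networks we use the \emph{Gaussian model}: $K=2$, and the two contexts are independent $N(0,I_d)$ vectors, independent of the history. Only the lower bound uses the next assumption.

\begin{assumption}[LWE]\label{as:lwe}
Let $\chi$ be the law of an $N(0,d)$ variable rounded to the nearest integer, and let $q=q(d)$ be any prime with $d^2\le q\le d^{O(1)}$. Draw $s\sim\chi^d$ once. An LWE sample is $(a,\ a\cdot s+e \bmod q)$, with $a$ uniform in $\mathbb Z_q^d$ and $e\sim\chi$. No randomized polynomial-time algorithm distinguishes polynomially many LWE samples from uniform samples in $\mathbb Z_q^{d+1}$ with advantage $1/2$ for all large $d$.
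\end{assumption}

This is the standard normal form of LWE with polynomial modulus. It is supported by quantum reductions from worst-case lattice problems with polynomial approximation factors \cite{regev,acps}.

\section{Algorithms}\label{sec:alg}

Both algorithms act only through a procedure $\textsc{Collect}(g,n)$. In each round it plays the arm maximizing the \emph{score} $g(x_{t,a})+\upsilon_{t,a}$, where the $\upsilon_{t,a}$ are independent and uniform on $[0,1/T]$. It stops once $n$ rewards from its own rounds have arrived. It returns the first $n$ to arrive (ties are broken by round), as pairs $(x_s,r_s)$ of played context and reward, listed in the order in which they were played. The algorithms halt when round $T$ ends.

\begin{lemma}\label{lem:collect}
A call of $\textsc{Collect}(g,n)$ lasts at most $n+D$ rounds. Its length, and the rounds whose rewards it returns, are determined by the history at its start.
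\end{lemma}
\begin{proof}
After $n+D$ rounds at most $D$ of the rewards are outstanding. Arrival times depend only on the starting round and the delays.
\end{proof}

Consequently our assumptions on contexts and noise apply to each returned pair, given the earlier ones.

\subsection{Analytic Networks}
Algorithm~\ref{alg:analytic} keeps a network $f$ with $\|f-h\|_\infty\le\epsilon$ and halves $\epsilon$ in every epoch. It runs kernel gradient descent on the residual $h-f$, and uses the result only to estimate gradients of $h$. These locate the row space of the first layer, as in gradient-based dimension reduction \cite{hristache}. What remains is a search over a constant number of parameters.

Let $\Gamma=2Kd\rho$, $\epsilon_0=1+2\max_{[-1,1]^{k+p}}|G|$ and $\ell=\lceil2\log_2T\rceil$. Set $\eta=\Gamma^{-C_1}$ and $n_0=\ell\lceil\Gamma^{C_2}\rceil$, where first $C_1$ and then $C_2$ is chosen large enough in terms of $G$. The kernel is $\kappa(x,x')=\sum_{j=0}^q(x\cdot x')^j$, with the degree $q=O(\log(1/\eta))$ given by Lemma~\ref{lem:approx}.

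\begin{algorithm}[h]
\caption{Residual Search}\label{alg:analytic}
\begin{algorithmic}[1]
\State $f\gets$ any member of $\Ncal$, \ $\epsilon\gets\epsilon_0$, \ $n\gets n_0$
\Loop
\State $(x_s,r_s)_{s\le n}\gets\textsc{Collect}(f,n)$; split the indices into $\ell$ equal consecutive blocks
\For{$s=1$ to $n$}
\State If $s$ begins a block, reset $g_s\gets0$
\State $\hat y_s\gets\nabla(f+g_s)(x_s)$
\State $g_{s+1}\gets g_s+\mu\,\bigl(r_s-f(x_s)-g_s(x_s)\bigr)\kappa(x_s,\cdot)$, where $\mu=\eta^2\epsilon^2/(q+1)$
\EndFor
\State For each $V$ spanned by at most $k$ of the $\hat y_s$, grid the parameters to get a $1/T$-net, in $\|\cdot\|_\infty$, of the members of $\Ncal$ whose rows lie in $V$. Let $\mathcal C$ be the union of these nets
\State $f\gets$ the least-squares fit in $\mathcal C$ to a new sample $\textsc{Collect}(f,n)$
\State $\epsilon\gets\epsilon/2$, \ $n\gets4n$
\EndLoop
\end{algorithmic}
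\end{algorithm}

\subsection{ReLU Networks}
Algorithm~\ref{alg:relu} grows a subspace $V$ using moments conditional on the projection to $V$. This general scheme appears in \cite{ckm,dikr}. The differences here are that the moments are estimated at the parametric rate, and that $\dim V$ stays bounded as the accuracy improves.

Let $m=5k+1$. Write $x=u+z$ with $u\in V$ and $z\in V^\perp$. Let $H_\alpha$ be the orthonormal Hermite polynomials in an orthonormal basis of $V^\perp$, and put
\[
h_\alpha(u)=\E_z[h(u+z)H_\alpha(z)],\qquad|\alpha|\le m,
\]
where $z$ is standard Gaussian. For a unit vector $v\in V^\perp$ we have $\E[H_\alpha(z)\mid v\cdot z]=\lambda H_{|\alpha|}(v\cdot z)$ for some $|\lambda|\le1$. Therefore $h_\alpha$ has the form
\begin{equation}\label{eq:family}
u\mapsto\sum_{i=1}^k\lambda_i\,\E_{\zeta\sim N(0,1)}\bigl[\sigma(p_i\cdot u+b_i+\varsigma_i\zeta)H_{|\alpha|}(\zeta)\bigr],\qquad p_i\in V,
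\end{equation}
with all $k(\dim V+3)$ scalar parameters in $[-1,1]$. These expectations have closed forms. Let $\mathcal G_{|\alpha|}$ be the set of functions \eqref{eq:family} with parameters on a grid of mesh $1/T$.

Given $u_1,\dots,u_n$, define a matrix $A$ with rows indexed by the basis of $V^\perp$ and columns indexed by the pairs $(s,\alpha)$ with $s\le n$ and $|\alpha|<m$:
\begin{equation}\label{eq:A}
A_{l,(s,\alpha)}=\sqrt{(\alpha_l+1)/n}\;h_{\alpha+e_l}(u_s).
\end{equation}
Set $L=C_1(\log T)^{C_1}$, $\epsilon_n^2=m(d+1)^mL/n$, $\Theta^2=2(1+kT)^\gamma$ and $n_0=\lceil C_2(\log T)^{C_2}d^mT^\gamma\rceil$, where again first $C_1$ and then $C_2$ is large enough.

\begin{algorithm}[h]
\caption{Conditional Moment Search}\label{alg:relu}
\begin{algorithmic}[1]
\State $V\gets\{0\}$, \ $g\gets0$, \ $n\gets n_0$
\Loop
\State $(x_s,r_s)_{s\le n}\gets\textsc{Collect}(g,n)$; write $x_s=u_s+z_s$
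\State For $|\alpha|\le m$, let $\hat h_\alpha$ minimize $\sum_s\bigl(f(u_s)-r_sH_\alpha(z_s)\bigr)^2$ over $f\in\mathcal G_{|\alpha|}$
\State Form $\hat A$ by substituting the $\hat h_\alpha$ in \eqref{eq:A}
\If{$\|\hat A\|_{\rm op}>\Theta\epsilon_n$ and $\dim V<k/\gamma$}
\State Enlarge $V$ by a top left singular vector of $\hat A$
\Else
\State $g\gets\hat h_0\circ P_V$, \ $n\gets2n$ \Comment{$P_V$ is the orthogonal projection}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Main Results: Regret Bounds}

\begin{theorem}\label{thm:analytic}
For every real-analytic $G$ there is a constant $C$ with the following property. Under Assumptions~\ref{as:noise} and~\ref{as:smooth}, for every $h\in\Ncal$, Algorithm~\ref{alg:analytic} runs in time $(KdT)^C$ and has regret
\[
R_T\le(Kd\rho)^C\sqrt{T\log T}+C\,\E[D].
\]
\end{theorem}

\begin{theorem}\label{thm:relu}
Fix $k\ge3$ and $\gamma\in(0,1)$. In the Gaussian model under Assumption~\ref{as:noise}, for every $h\in\mathcal R_k$, Algorithm~\ref{alg:relu} runs in time $(dT)^C$ and has regret
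\[
R_T\le C\,d^8\,T^{1-\frac1{k-1}+\gamma}+C\,\E[D].
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $k\ge4$ and suppose that Assumption~\ref{as:lwe} holds. There is $c_k>0$ such that, for every fixed integer $B\ge4(k-1)$ and $T=d^B$, no randomized polynomial-time algorithm achieves
\[
R_T\le c_k\,d^{-2}\,T^{1-\frac1{k-1}}
\]
for all large $d$ and all $h\in\mathcal R_k$ in the Gaussian model. This holds even with rewards in $\{-1,1\}$ and no delay. With $d^{-3}$ in place of $d^{-2}$, it also holds for a known i.i.d.\ context distribution that satisfies Assumption~\ref{as:smooth} with $\rho=d$.
\end{theorem}

\subsection{Discussion on Theorems~\ref{thm:analytic}--\ref{thm:lower}}
Call the \emph{polynomial-time exponent} of a problem the infimum of those $a$ for which some polynomial-time algorithm has regret $\poly(d)\,T^a$ without delay. It is at least $1/2$ whenever the class contains all small multiples of a non-constant function $f$, by the usual comparison of the rewards $\pm cT^{-1/2}f$. Taking $B$ large in Theorem~\ref{thm:lower}, we obtain the following values.

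\begin{center}
\begin{tabular}{lll}
\hline
Reward & Contexts & Exponent\\\hline
Analytic network with linear output, any depth & smoothed, $K\rho\le\poly(d)$ & $1/2$\\
$k\le3$ ReLU units & Gaussian model & $1/2$\\
$k\ge4$ ReLU units & Gaussian model & $1-\frac1{k-1}$ (under LWE)\\\hline
\end{tabular}
\end{center}

The last row reflects a purely computational obstacle. On the instances of Theorem~\ref{thm:lower}, Exp4 \cite{auer} over the greedy policies of a fine parameter grid has regret $O(\sqrt{kdT\log(dT)})$. The lower bound applies to every polynomial-time method, including NeuralUCB, NeuralTS and their delayed versions at any polynomial width.

The activation matters for the following reason. The difference of two analytic networks, however small, is uniformly analytic after normalization, so it stays visible to a kernel method. A difference of ReLU networks can be a narrow oscillation in a hidden direction, with almost no low-frequency content.

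By \eqref{eq:D}, the cost of i.i.d.\ delays is $O(\E[\tau]+\log T)$. This requires only a finite mean, so it includes the Pareto delays that \cite{moghimi} examines experimentally. Our setting and that of \cite{moghimi} are not nested, since the latter allows unperturbed contexts and any reward of bounded NTK norm.

The results have three limitations. The constant $C$ in Theorem~\ref{thm:analytic} comes from a compactness argument and is not explicit. Both algorithms search exhaustively in a fixed dimension and are not intended as practical methods. Finally, Theorem~\ref{thm:lower} uses binary rewards, and we do not claim it for additive Gaussian noise.

\section{Regret Analysis: Proof of Theorem~\ref{thm:analytic}}\label{sec:analytic}

Let $\mathcal B$ consist of the differences $f-f'$ and the directional derivatives $v\cdot\nabla f$, where $f,f'\in\Ncal$ and $\|v\|\le1$. Put $r=\min\{2k,d\}$. Every $F\in\mathcal B$ can be written as $F(x)=F_\lambda(Ux)$, where $U\in\R^{r\times d}$ has orthonormal rows and
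\[
F_\lambda(u)=G(Mu,\vartheta)-G(M'u,\vartheta')+b\cdot\nabla_1G(Mu,\vartheta).
\]
Here $\nabla_1$ is the gradient in the first $k$ arguments, and $\lambda=(M,M',\vartheta,\vartheta',b)$ lies in a cube $[-1,1]^N$. There are at most $2k$ possible values of $r$, so constants for these families do not depend on $d$. Note that $\|F\|_\infty=\|F_\lambda\|_\infty$.

The first lemma says that these functions form a Bernstein class. Inequalities of this kind for analytic families are classical \cite{roytwarf}, and we include a short proof.

\begin{lemma}\label{lem:bernstein}
There is $\nu>0$ such that every $F_\lambda$ is holomorphic near $\Omega=\{u\in\mathbb C^r:|\mathrm{Re}\,u_i|\le2,\ |\mathrm{Im}\,u_i|\le\nu\}$ and satisfies $\max_\Omega|F_\lambda|\le C\|F_\lambda\|_\infty$.
\end{lemma}
\begin{proof}
The map $(\lambda,u)\mapsto F_\lambda(u)$ is real-analytic. For small $\nu$ it therefore extends holomorphically to a neighbourhood of $[-1,1]^N\times\Omega$.

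We use two standard facts \cite{hironaka,vdd}. First, a bounded set defined by a first-order formula in polynomials and analytic functions restricted to compact boxes is subanalytic. Second, if $z$ lies in the closure of a subanalytic set $Z$, there is a real-analytic arc $z(t)$, defined near $t=0$, with $z(0)=z$ and $z(t)\in Z$ for $t>0$. By the first fact, the set
\[
Z=\bigl\{(\lambda,s)\in[-1,1]^N\times(0,1]:\ \textstyle\max_\Omega|F_\lambda|>0,\ \ \|F_\lambda\|_\infty\le s\max_\Omega|F_\lambda|\bigr\}
\]
is subanalytic. If the lemma fails, the closure of $Z$ contains a point $(\lambda_0,0)$. Take an arc $(\lambda(t),s(t))$ as in the second fact.

Expanding in powers of $t$ gives $F_{\lambda(t)}=t^j(\phi+O(t))$ uniformly on $\Omega$, for some $j\ge0$ and some holomorphic $\phi\not\equiv0$. By the identity theorem $\|\phi\|_\infty>0$. Thus $\|F_{\lambda(t)}\|_\infty/\max_\Omega|F_{\lambda(t)}|$ has a positive limit as $t\downarrow0$. This contradicts $s(t)\to0$.
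\end{proof}

The next lemma draws two consequences. Both are relative to $\|F\|_\infty$, which is what yields the parametric rate. Let $\|\cdot\|_\kappa$ be the norm of the reproducing kernel Hilbert space of $\kappa$.

\begin{lemma}\label{lem:approx}
Let $F\in\mathcal B$ and $\eta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] With $q=\lceil C\log(1/\eta)\rceil$, there is a polynomial $P$ of degree at most $q$ such that $\|P\|_\kappa\le\eta^{-C}\|F\|_\infty$ and $|F-P|+\|\nabla F-\nabla P\|\le\eta\|F\|_\infty$ on the unit ball.
\item[(b)] If $F\ne0$, the set $\{u\in\R^r:\|u\|\le1,\ |F_\lambda(u)|\le\eta\|F\|_\infty\}$ has volume at most $C\eta^c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $F=0$ is trivial, so normalize $\|F\|_\infty=1$.

(a) The set $\Omega$ contains a product of Bernstein ellipses. By Lemma~\ref{lem:bernstein}, the tensor Chebyshev coefficient of $F_\lambda$ with index $\alpha$ is at most $Ce^{-c|\alpha|}$. Truncate the series at total degree $q$ and substitute $u=Ux$. The $j$-th Chebyshev polynomial has derivative at most $j^2$ on $[-1,1]$, which gives the approximation bound. Its coefficients have absolute sum at most $3^j$. Each monomial $(Ux)^\alpha$ is the inner product of a unit tensor with $x^{\otimes|\alpha|}$, and so has $\kappa$-norm at most $1$. Hence $\|P\|_\kappa\le C3^q\le\eta^{-C}$.

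(b) Consider the holomorphic functions $\phi$ on the interior of $\Omega$ that are bounded by $C$ and have $\|\phi\|_\infty=1$. They form a compact family by Montel's theorem, and none of them vanishes to infinite order at any point. By compactness there are $J\ge1$ and $c>0$ such that, for every such $\phi$ and every $u$ in the real unit ball, $|\partial_e^j\phi(u)|\ge2c$ for some real unit vector $e$ and some $0\le j\le J$. By Cauchy's estimates, $|\partial_e^j\phi|\ge c$ on a ball of fixed radius about $u$.

Apply this to $\phi=F_\lambda$. A real function on an interval whose $j$-th derivative has modulus at least $c$, with $j\ge1$, has modulus at most $\eta$ on a set of length at most $C\eta^{1/j}$ \cite{ccw}. For $j=0$ this set is empty once $\eta<c$. Integrate over the lines parallel to $e$, and cover the unit ball by a bounded number of the small balls.
\end{proof}

We next apply the smoothness of the contexts. Part (b) below is a form of the relative anticoncentration of polynomials used in \cite{kane}.

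\begin{lemma}\label{lem:anti}
There is $\beta=\Gamma^{-C}$ with the following property. Let $x$ be the context played in some round. Let $F\in\mathcal B\setminus\{0\}$, a polynomial $Q$ of degree at most $q$, and $a>0$ be determined by the history. Then, given the history,
\[
\text{\rm(a)}\ \ \Pr\bigl(|F(x)|\le\beta\|F\|_\infty\bigr)\le\tfrac1{32},\qquad
\text{\rm(b)}\ \ \Pr\bigl(|Q(x)|\le a,\ \|\nabla Q(x)\|>16\Gamma^2qa\bigr)\le\tfrac1{32}.
\]
\end{lemma}
\begin{proof}
In both parts we take a union bound over the $K$ arms.

(a) By the Cauchy--Binet formula, some $r\times r$ minor of $U$ has modulus at least $d^{-r/2}$. By Assumption~\ref{as:smooth} and the chain rule, the corresponding $r$ coordinates of an arm's context have joint density at most $\rho^r$ given the rest. So the image of that context under $U$ has density at most $(\rho\sqrt d)^r$. By Lemma~\ref{lem:approx}(b), the probability is at most $CK(\rho\sqrt d)^r\beta^c$, which is at most $1/32$ for a suitable $\beta=\Gamma^{-C}$.

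(b) On a line parallel to the $i$-th axis, $Q$ has at most $q$ monotone pieces. On each piece the set where $|Q|\le a$ and $|\partial_iQ|>b$ has length at most $2a/b$. Summing over pieces, coordinates and arms gives probability at most $2Kd\rho qa/b$. Take $b=64Kd\rho qa$, and note that $\sqrt d\,b\le16\Gamma^2qa$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Suppose that an epoch of Algorithm~\ref{alg:analytic} starts with $\|f-h\|_\infty\le\epsilon$ and ends by round $T$. With conditional probability at least $1-T^{-2}$, its output $\hat f$ satisfies $\|\hat f-h\|_\infty\le\epsilon/2$.
\end{lemma}
\begin{proof}
Fix one block, and let $n'=n/\ell$ be its length. Since $n\epsilon^2=n_0\epsilon_0^2$, both $n'$ and $n'\epsilon^2$ are at least $\Gamma^{C_2}$.

\emph{Step 1: many gradient estimates are accurate.}
Let $P$ be given by Lemma~\ref{lem:approx}(a) for $F=h-f$. Put $Q_s=g_s-P$, $e_s=Q_s(x_s)$ and $\Delta_s=(F-P)(x_s)$. Then $|\Delta_s|\le\eta\epsilon$ and
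\[
Q_{s+1}=Q_s+\mu(\Delta_s-e_s+\xi_s)\kappa(x_s,\cdot).
\]
We have $\mu\kappa(x_s,x_s)\le\eta^2\epsilon^2\le1$ for large $C_1$, and $\xi_s$ has conditional mean $0$ and variance at most $1$. The identity $2e(\Delta-e)+(\Delta-e)^2=\Delta^2-e^2$ therefore gives
\[
\E\|Q_{s+1}\|_\kappa^2\le\E\|Q_s\|_\kappa^2+\mu\bigl(2\eta^2\epsilon^2-\E e_s^2\bigr).
\]
Summing over the block, we get for large $C_2$
\[
\frac1{n'}\sum_s\E e_s^2\le2\eta^2\epsilon^2+\frac{\eta^{-C}\epsilon^2}{\mu n'}\le3\eta^2\epsilon^2 .
\]
So the expected fraction of indices with $|e_s|>10\eta\epsilon$ is at most $3/100$.

Call $s$ \emph{accurate} if $\|\hat y_s-\nabla h(x_s)\|\le b:=161\Gamma^2q\eta\epsilon$. We have $\hat y_s-\nabla h(x_s)=\nabla Q_s(x_s)+\nabla(P-F)(x_s)$, and $Q_s$ is determined before $x_s$ is drawn. By Lemma~\ref{lem:anti}(b) with $a=10\eta\epsilon$, the expected fraction of inaccurate indices is at most $3/100+1/32<1/16$. By Markov's inequality, with probability at least $7/8$ at least half of the indices are accurate.

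\emph{Step 2: the sample sees every direction.}
The functions $v\cdot\nabla h$, $v\in\R^d$, form a space of dimension at most $k$. Its unit sphere under $\|\cdot\|_\infty$ has a $\beta/2$-net of size at most $(5/\beta)^k$. By Lemma~\ref{lem:anti}(a) and the Azuma--Hoeffding inequality, a given net function exceeds $\beta$ in modulus at more than half of the $x_s$, except with probability $e^{-n'/3}$. Hence, with probability at least $7/8$, for every $v$ more than half of the indices satisfy
\begin{equation}\label{eq:seen}
|v\cdot\nabla h(x_s)|\ge\tfrac\beta2\|v\cdot\nabla h\|_\infty .
\end{equation}

\emph{Step 3: some candidate is close to $h$.}
Suppose that the events of Steps 1 and 2 hold. Among the vectors $\nabla h(x_s)$ with $s$ accurate, choose a basis of their span that has maximal volume. It has at most $k$ elements. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$.

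Let $V$ be spanned by the estimates $\hat y_s$ of the basis vectors. For a unit vector $v\perp V$ we get $|v\cdot\nabla h(x_s)|\le kb$ at every accurate $s$. Some accurate $s$ satisfies \eqref{eq:seen}, so $\|v\cdot\nabla h\|_\infty\le2kb/\beta$. Integrating along the segment from $P_Vx$ to $x$ gives $\|h-h\circ P_V\|_\infty\le2kb/\beta$. The function $h\circ P_V$ is a member of $\Ncal$ with rows in $V$. So some $f^\circ\in\mathcal C$ satisfies
\begin{equation}\label{eq:cand}
\|f^\circ-h\|_\infty\le2kb/\beta+1/T .
\end{equation}
Each block succeeds with conditional probability at least $3/4$. Thus \eqref{eq:cand} holds for some $f^\circ\in\mathcal C$ except with probability $4^{-\ell}\le T^{-4}$.

\emph{Step 4: least squares finds a close candidate.}
There are at most $(n+1)^k$ subspaces, and each net has at most $(CT)^{k^2+p}$ members. So $|\mathcal C|\le T^C$, and $\mathcal C$ is fixed before the second sample is drawn. Except with probability $T^{-4}$, every $F=f'-h$ with $f'\in\mathcal C$ satisfies, on that sample,
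\[
\Bigl|\sum_s\xi_sF(x_s)\Bigr|\le\frac14\sum_sF(x_s)^2+C\log T,\qquad\sum_sF(x_s)^2\ge\frac n2\beta^2\|F\|_\infty^2 .
\]
The first bound follows from the supermartingales $\exp(\pm\frac12\sum\xi_sF(x_s)-\frac18\sum F(x_s)^2)$. The second follows from Lemma~\ref{lem:anti}(a) and the Azuma--Hoeffding inequality, since $n\ge\ell\,\Gamma^{C_2}$.

Comparing the squared losses of $\hat f$ and $f^\circ$ gives $\sum_s(\hat f-h)(x_s)^2\le3n\|f^\circ-h\|_\infty^2+C\log T$. Using \eqref{eq:cand} and $n\le T$, we conclude that
\[
\|\hat f-h\|_\infty^2\le C\,\frac{\Gamma^4q^2\eta^2}{\beta^4}\,\epsilon^2+C\,\frac{\log T}{\beta^2n}.
\]
Since $q=O(\log(1/\eta))$, the first term is at most $\epsilon^2/8$ for large $C_1$. The second is at most $\epsilon^2/8$ for large $C_2$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:analytic}:}
Each round has regret at most $\epsilon_0$. If $n_0>T$, this gives $R_T\le\epsilon_0\sqrt{n_0T}$, which suffices. Otherwise, by Lemma~\ref{lem:epoch}, with probability at least $1-1/T$ every epoch $j=0,1,\dots$ starts with $\|f-h\|_\infty\le2^{-j}\epsilon_0$. Each of its rounds then has regret at most $2^{1-j}\epsilon_0+1/T$. The epoch lasts at most $2(4^jn_0+D)$ rounds, and it starts only if $4^jn_0\le4T$. Summing over $j$ gives $R_T\le C\sqrt{n_0T}+C\,\E[D]$, as required.

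An epoch takes $O(n^2)$ evaluations of the kernel and its gradient, and a search over $T^C$ candidates. This gives the running time. \qed

\section{Regret Analysis: Proof of Theorem~\ref{thm:relu}}\label{sec:relu}

The exponent comes from the following inequality, which bounds a ReLU network by its low-degree Hermite coefficients. Polynomial interpolation is used in a related way to compare finite mixtures in \cite{wuyang}.

\begin{lemma}\label{lem:moment}
Let $z$ be standard Gaussian in any dimension. Let $F(z)=\sum_{i=1}^kc_i\sigma(w_i\cdot z+b_i)$, with $|c_i|\,\|w_i\|\le1$ and arbitrary $b_i\in\R$. Put $\delta(F)^2=\sum_{1\le|\alpha|\le m}(\E[FH_\alpha])^2$. Then $\delta(F)\le k$, and
\[
\E|F-\E F|\le C(\log T)^C\bigl(\delta(F)^2+1/T\bigr)^{1/(k-1)} .
\]
\end{lemma}
\begin{proof}
The function $F$ is $k$-Lipschitz, so its variance is at most $k^2$. This gives $\delta(F)\le k$, and lets us assume that $\delta:=(\delta(F)^2+1/T)^{1/2}\le1$. By rotation invariance we may take $z\in\R^k$.

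Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. The linear part of $F$ has norm at most $\delta\le\delta^{2/(k-1)}$, so it suffices to bound $\E|\Pi F|$. Up to a constant,
\[
F(z)=\sum_i\lambda_i\sigma(v_i\cdot z-\beta_i),\qquad\|v_i\|=1,\quad|\lambda_i|\le1 .
\]
Since $\sigma(y)-\sigma(-y)=y$, changing the sign of a pair $(v_i,\beta_i)$ does not change $\Pi F$. A unit with $\beta_i>\Lambda:=2\sqrt{\log T}$ has $L^2$ norm at most $e^{-\beta_i^2/4}\le1/T$. We may therefore replace each unit with $|\beta_i|>\Lambda$ by one with $\lambda_i=\beta_i=0$, at a cost of $k/T$. The Hermite coefficients of degrees $2,\dots,m$ remain $O(\delta)$. Finally, choose a unit vector $e$ with $|v_i\cdot e|\ge c$ for all $i$, and change signs so that $v_i\cdot e\ge c$.

Let $\varphi$ be the standard normal density. For a function $Q(v,\beta)$ define
\[
\mathcal L(Q)=\sum_i\lambda_i\varphi(\beta_i)Q(v_i,\beta_i).
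\]
Let $J$ be the even member of $\{k-1,k\}$.

\emph{Step 1: $|\mathcal L(Q)|\le C\delta$ for every monomial $Q$ of degree $J$.}
Write $\He$ for the monic Hermite polynomials. Integrating by parts twice gives $\E[\sigma(\zeta-\beta)\He_{j+2}(\zeta)]=\He_j(\beta)\varphi(\beta)$ for $\zeta\sim N(0,1)$. Hence $\E[F\,\He_\alpha]=\mathcal L(v^\alpha\He_j(\beta))$ when $|\alpha|=j+2$. Multiplication by $\|v\|^2$ does not change $\mathcal L$, so
\begin{equation}\label{eq:access}
|\mathcal L(v^\alpha\He_j(\beta))|\le C\delta\qquad\text{if }|\alpha|\le j\le m-2\text{ and }j\equiv|\alpha|\pmod2 .
\end{equation}

Now take $Q=v^\alpha\beta^{J-l}$ with $l=|\alpha|$. Let $\pi(\beta)$ be $\prod_i(\beta^2-\beta_i^2)$, scaled to have unit norm in $L^2(\varphi)$. The matrix $(\E[\pi(\zeta)^2\zeta^{i+j}])_{0\le i,j<l}$ is positive definite. Its inverse is bounded by $C$, because the unit-norm polynomials of degree at most $2k$ form a compact set. So there is a unique polynomial $S$ of degree less than $l$ such that
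\[
P(\beta)=\beta^{J-l}+\pi(\beta)^2S(\beta)
\]
is orthogonal to all polynomials of degree less than $l$, and the coefficients of $S$ are bounded by $C$. (If $l=0$, then $S=0$.) By uniqueness, $P$ has the parity of $l$. Thus $P$ is a bounded combination of the $\He_j$ with $l\le j\le5k-1=m-2$ and $j\equiv l\pmod 2$. As $P(\beta_i)=\beta_i^{J-l}$ for all $i$, the claim follows from \eqref{eq:access}.

\emph{Step 2: duality.}
Let $g_0$ be continuous with $|g_0|\le1$, and put $g=\Pi g_0$, so that $|g(z)|\le2+\|z\|$. For $v\ne0$ define
\[
\phi(v,\beta)=\E[g(z)\sigma(v\cdot z-\beta)],\qquad\Phi(v,\beta)=\frac{\|v\|^{J-1}\phi(v,\beta)}{\varphi(\beta/\|v\|)} .
\]
Then $\Phi$ is positively homogeneous of degree $J$, and $\E[g_0\,\Pi F]=\mathcal L(\Phi)$. The function $\phi$ is even, because $g$ is orthogonal to affine functions. It is twice continuously differentiable, with
\[
\nabla\phi=\E\bigl[g(z)(z,-1)\mathbf 1\{v\cdot z>\beta\}\bigr],\qquad
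\nabla^2\phi=\frac{\varphi(\beta/\|v\|)}{\|v\|}\,\E\bigl[g(z)(z,-1)^{\otimes2}\bigm|v\cdot z=\beta\bigr].
\]
For $1\le\|v\|\le C$, the function $\phi$ and these derivatives are at most $C(1+|\beta|)^C\varphi(\beta/\|v\|)$. This is a Gaussian tail estimate when $\beta\ge0$, and follows by evenness when $\beta<0$. Consequently $\Phi$ has $C^2$ norm at most $C\Lambda^C$ on the convex set
\[
\{(v,\beta):v\cdot e=1,\ \|v\|\le C,\ |\beta|\le C\Lambda\}.
\]
For large $C$ this set contains the points $y_i=(v_i,\beta_i)/(v_i\cdot e)$, together with their unit neighbourhoods in the hyperplane $v\cdot e=1$.

\emph{Step 3: interpolation.}
On this hyperplane, convolve $\Phi$ with a smooth symmetric bump of radius $\omega=\delta^{1/(k-1)}$. On the convex hull of the $y_i$, the result $\Psi$ is within $C\Lambda^C\omega^2$ of $\Phi$. Its derivatives of orders $0,\dots,k-1$ are at most $C\Lambda^C\omega^{3-k}$ there.

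Kergin's interpolation theorem, in the integral form of \cite{micchelli}, states that the polynomial
\[
Q(y)=\sum_{j=0}^{k-1}\frac1{j!}\,\E\,D^j\Psi\Bigl(\sum_{i=1}^{j+1}t_iy_i\Bigr)[y-y_1,\dots,y-y_j]
\]
agrees with $\Psi$ at $y_1,\dots,y_k$. In the $j$-th term, $(t_1,\dots,t_{j+1})$ is uniform on the probability simplex. The polynomial $Q$ has degree at most $k-1\le J$ and coefficients at most $C\Lambda^C\omega^{3-k}$. Make it homogeneous of degree $J$ by multiplying its monomials by powers of $v\cdot e$. By homogeneity, $|\Phi-Q|\le C\Lambda^C\omega^2$ at every $(v_i,\beta_i)$. Step 1 now gives
\[
|\mathcal L(\Phi)|\le|\mathcal L(Q)|+C\Lambda^C\omega^2\le C\Lambda^C(\omega^{3-k}\delta+\omega^2)\le C\Lambda^C\delta^{2/(k-1)} .
\]
Taking the supremum over $g_0$ completes the proof.
\end{proof}

We apply Lemma~\ref{lem:moment} on each fibre of $P_V$, and write $\delta(u)^2=\sum_{1\le|\alpha|\le m}h_\alpha(u)^2$. Given the history, the expected regret of any round is at most $\E|h(x_{t,1})-h(x_{t,2})|\le2k$. The regret bound is therefore immediate if $n_0>T$, by the last inequality in \eqref{eq:final} below. So assume that $n_0\le T$, which implies $d^m\le T$.

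Since $V$ only grows, the function $g$ in use depends only on $P_Vx$. By Lemma~\ref{lem:collect}, given the history at the start of a call, the pairs $(u_s,z_s)$ are i.i.d., and $z_s$ is standard Gaussian and independent of $u_s$. Let $\mu$ be the law of $u_s$. It has density at most $2$ with respect to the standard Gaussian law on $V$.

\begin{lemma}\label{lem:est}
For each call that ends by round $T$, with conditional probability at least $1-T^{-2}$,
\begin{equation}\label{eq:good}
\|\hat A-A\|_F\le\epsilon_n,\qquad\E_\mu(\hat h_0-h_0)^2\le L/n,\qquad\E_\mu\delta^2\le2\|A\|_F^2+L/n .
\end{equation}
\end{lemma}
\begin{proof}
Each event below fails with probability at most $T^{-4}$. Since $\dim V\le C$, we have $\max_s\|u_s\|\le C\sqrt{\log T}$, and there are at most $T^C$ pairs $(\alpha,f)$ with $f\in\mathcal G_{|\alpha|}$. The functions \eqref{eq:family}, and their Lipschitz constants in the parameters, are at most $C(1+\|u\|)$.

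Condition on $u_1,\dots,u_n$, and write $|f|_n^2=\sum_sf(u_s)^2$. The variables $\zeta_s=r_sH_\alpha(z_s)-h_\alpha(u_s)$ are martingale differences. By H\"older's inequality and Gaussian hypercontractivity, their $L^p$ norms are at most $C\sqrt{\log T}\,p^{(m+1)/2}$. Burkholder's inequality with $p=C\log T$, Markov's inequality and a union bound give
\[
\Bigl|\sum_s\zeta_s\,(f-h_\alpha)(u_s)\Bigr|\le C(\log T)^C|f-h_\alpha|_n
\]
for all pairs $(\alpha,f)$. Some grid function has $|f-h_\alpha|_n\le C$. Comparing its loss with that of $\hat h_\alpha$ yields $|\hat h_\alpha-h_\alpha|_n^2\le C(\log T)^C$. By \eqref{eq:A},
\[
\|\hat A-A\|_F^2=\frac1n\sum_{1\le|\alpha|\le m}|\alpha|\,|\hat h_\alpha-h_\alpha|_n^2\le\epsilon_n^2,\qquad\|A\|_F^2\ge\frac1n|\delta|_n^2 .
\]

By the multiplicative Chernoff bound, the mean of a function with values in $[0,M]$ is at most twice its sample mean plus $CM(\log T)/n$, simultaneously for $T^C$ fixed functions. Applied to $\delta^2\le k^2$, this gives the third claim. For the second, apply it to $(f-h_0)^2\mathbf 1\{\|u\|\le C\sqrt{\log T}\}$ for all $f\in\mathcal G_0$. The omitted tail has mean at most $1/T$.
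\end{proof}

The next lemma shows that a constant number of directions suffices for the whole run.

\begin{lemma}\label{lem:dim}
As long as \eqref{eq:good} has held in every call, $\|\hat A\|_{\rm op}>\Theta\epsilon_n$ implies $\dim V<k/\gamma$. Consequently, $\|A\|_F\le2\sqrt k\,\Theta\epsilon_n$ whenever $g$ is updated.
\end{lemma}
\begin{proof}
Let $R$ be the matrix with columns $P_{V^\perp}w_i$. By Gaussian integration by parts, column $(s,\alpha)$ of $A$ equals $n^{-1/2}\E_z[\nabla_zh(u_s+z)H_\alpha(z)]$. Hence $A=RY$, where
\[
Y_{i,(s,\alpha)}=n^{-1/2}c_i\,\E_z\bigl[\sigma'(w_i\cdot(u_s+z)+b_i)H_\alpha(z)\bigr].
\]
Bessel's inequality gives $\|Y\|_F^2\le k$.

Let $\lambda=1/(kT)$, and consider the potential $\det(I_k+R^\top R/\lambda)$. It is always at least $1$, and initially at most $(1+kT)^k$. Adding a unit vector $v\in V^\perp$ to $V$ subtracts $R^\top vv^\top R$ from $R^\top R$. By the matrix determinant lemma, this multiplies the potential by
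\[
1-v^\top R(\lambda I_k+R^\top R)^{-1}R^\top v=\min_{a\in\R^k}\bigl(\|v-Ra\|^2+\lambda\|a\|^2\bigr).
\]
Suppose that $\|\hat A\|_{\rm op}>\Theta\epsilon_n$. Write the top left singular vector as $v=\hat Ay/\|\hat A\|_{\rm op}$ with $\|y\|=1$, and take $a=Yy/\|\hat A\|_{\rm op}$. Since $\|\hat A-A\|_F\le\epsilon_n$ and $\epsilon_n^2\ge1/T$, the factor is at most $2/\Theta^2=(1+kT)^{-\gamma}$. The same bound held at each of the $\dim V$ earlier enlargements. So $\gamma(\dim V+1)\le k$, which proves the first claim.

It follows that $g$ is updated only if $\|\hat A\|_{\rm op}\le\Theta\epsilon_n$. Then $\|A\|_{\rm op}\le2\Theta\epsilon_n$, and $A$ has rank at most $k$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:relu}:}
By Lemma~\ref{lem:est}, \eqref{eq:good} holds in all calls except with probability $1/T$. The rounds after a failure contribute at most $2k$ to $R_T$. Consider an update of $g$ from a sample of size $n$, before any failure. By Lemmas~\ref{lem:est} and~\ref{lem:dim}, $\E_\mu\delta^2\le C\Theta^2\epsilon_n^2$.

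We first pass from $\mu$ to the Gaussian law. Draw a Gaussian context with projection $u$, and compute its score under the rule that collected the sample. Let $\varrho$ be the conditional probability that this score exceeds an independent one. Scores have a continuous law, so $\varrho$ is uniform on $[0,1]$, and $\E_\mu\psi=\E[2\varrho\,\psi(u)]$. If $\psi\ge0$ and $\E\psi^2\le C$, splitting at $\varrho=T^{-2}$ and using the Cauchy--Schwarz inequality gives
\[
\E\psi\le\frac CT+\bigl(\E_\mu\psi^2\bigr)^{1/2}\Bigl(\E\frac{\mathbf 1\{\varrho>T^{-2}\}}{2\varrho}\Bigr)^{1/2}=\frac CT+\bigl(\log T\cdot\E_\mu\psi^2\bigr)^{1/2}.
\]
Apply this to $\psi=\delta$ and to $\psi=|\hat h_0-h_0|$. By Lemma~\ref{lem:moment} on each fibre and Jensen's inequality, which applies since $2/(k-1)\le1$, the new function $g$ satisfies
\[
\E|h-g|\le\E|h_0-\hat h_0|+C(\log T)^C\bigl(\E\delta+T^{-1/2}\bigr)^{2/(k-1)}\le(n_0/n)^{1/(k-1)}
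\]
for large $C_2$. A round played with this $g$ has expected regret at most $2\E|h-g|+1/T$.

Thus, in a call of size $2^jn_0$, each round has expected regret at most $C2^{-j/(k-1)}+1/T$. There are at most $2+k/\gamma$ such calls, each of length at most $2^jn_0+D$, and they occur only if $2^jn_0\le2T$. Summing over $j$,
\begin{equation}\label{eq:final}
R_T\le Cn_0^{1/(k-1)}T^{1-1/(k-1)}+C\,\E[D],\qquad n_0^{1/(k-1)}\le Cd^8T^\gamma,
\end{equation}
where we used $m/(k-1)\le8$. The running time is polynomial because $\dim V\le1+k/\gamma$ always holds. \qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We build a network whose low frequencies are statistically invisible within $T$ rounds, and whose high frequencies can be simulated from LWE samples. Limits are taken as $d\to\infty$.

Let $\omega=T^{-1/(2k-2)}$, so that $\omega\le d^{-2}$, and define
\[
\psi(y)=\frac{2^{-k}}{2d}\sum_{j=0}^{k-1}(-1)^j\binom{k-1}j\sigma(y-j\omega),\qquad h(x)=\psi(s\cdot x).
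\]
The LWE secret satisfies $d/2\le\|s\|\le2d$ with probability $1-o(1)$. Fix such an $s$. Then $h\in\mathcal R_k$, with every weight vector equal to $s/(2d)$.

Differences of order $k-1\ge2$ annihilate affine functions. So $\psi(y)=(\omega/d)\psi_1(y/\omega)$, where $\psi_1\ne0$ is continuous, is supported on $[0,k-1]$, and depends only on $k$. The Fourier transform of $\psi$ is
\[
\hat\psi(\theta)=\int\psi(y)e^{-2\pi i\theta y}\,dy=\frac{2^{-k}}{2d}\cdot\frac{(1-e^{-2\pi i\theta\omega})^{k-1}}{(2\pi i\theta)^2}.
\]
Let $I=\{\theta:\log d\le|\theta|\le T\}$, and define the real-valued function $h^+(x)=\int_I\hat\psi(\theta)e^{2\pi i\theta\,s\cdot x}\,d\theta$. Since $|\hat\psi(\theta)|\le(C/d)\min\{\omega^{k-1}|\theta|^{k-3},\theta^{-2}\}$, Fourier inversion gives
\begin{equation}\label{eq:low}
\sup_x|h(x)-h^+(x)|\le\epsilon:=C(\log d)^{k-2}\,\omega^{k-1}/d=o(T^{-1/2}).
\end{equation}

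The next lemma uses the conversion of \cite{gvv} from LWE to continuous LWE \cite{brst}, with a new random frequency for each sample.

\begin{lemma}\label{lem:sim}
There is a randomized polynomial-time map from $(a,b)\in\mathbb Z_q^{d+1}$ to $(x,r)\in\R^d\times\{-1,1\}$, not depending on $s$, with the following properties for large $d$.
\begin{enumerate}
\item[(a)] If $(a,b)$ is uniform, then $r$ is a fair sign independent of $x$.
\item[(b)] If $(a,b)$ is an LWE sample, then $(x,r)$ is within total variation distance $Cd^{3/2}/q$ of the law in which $x\sim N(0,I_d)$ and $\E[r\mid x]=h^+(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $\theta$ from the Cauchy density $p(\theta)=\omega/(\pi(1+\omega^2\theta^2))$. For large $d$ we have $|\hat\psi|\le(C\omega/d)\,p\le p$. If $\theta\notin I$, output a Gaussian vector and an independent fair sign.

Otherwise, let $u=(a+\upsilon)/q$ with $\upsilon$ uniform on $[0,1)^d$, so that $u$ is uniform on $\R^d/\mathbb Z^d$. Draw $x$ from the conditional law of $N(0,I_d)$ given $\theta x\equiv u\pmod{\mathbb Z^d}$. This is a product of one-dimensional discrete Gaussians, which can be sampled efficiently with exponentially small error. Let $r$ be a sign with mean
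\[
\mathrm{Re}\bigl(\hat\psi(\theta)e^{2\pi ib/q}\bigr)/p(\theta).
\]
If $b$ is uniform and independent of $a$, this mean averages to zero, which proves (a).

For (b), Poisson summation shows that when $|\theta|\ge\log d$ and $x$ is Gaussian, $\theta x\bmod\mathbb Z^d$ is within distance $Cde^{-2\pi^2\log^2d}$ of uniform. This error is smaller than any inverse polynomial. Up to it, we may take $x$ Gaussian and independent of $\theta$, with $u\equiv\theta x$. Since $s$ has integer entries,
\[
b/q\equiv\theta\,s\cdot x+(e-s\cdot\upsilon)/q\pmod1,\qquad\E|e-s\cdot\upsilon|\le Cd^{3/2}.
\]
Replacing $b/q$ by $\theta\,s\cdot x$ therefore changes the law of $(x,r)$ by at most $Cd^{3/2}/q$. After this replacement, averaging over $\theta$ gives $\E[r\mid x]=h^+(x)$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:lower}:}
For a run of an agent, define
\[
X=\frac12\sum_t|h(x_{t,1})-h(x_{t,2})|,\qquad Y=\frac12\sum_t\bigl(h(x_{t,a_t})-h(x_{t,3-a_t})\bigr).
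\]
Then $|Y|\le X$. Write $\E$ and $\E^+$ for expectations when the rewards are signs with means $h$ and $h^+$, respectively. The regret on the instance $h$ is $\E[X-Y]$.

Let $\Delta=\E X/T$. The density of $s\cdot x$ is at least $c/d$ on the support of $\psi$, and $h(x)=0$ with probability at least $1/2$. Hence $\Delta\ge2c_k\omega^2/d^2$ for some $c_k>0$. In particular $T\Delta\to\infty$, since $T\omega^2\ge T^{2/3}\ge d^8$. The terms of $X$ are independent and at most $1$, so $\E X^2\le2(T\Delta)^2$ for large $d$.

Suppose that a polynomial-time agent has regret at most $c_kd^{-2}T^{1-1/(k-1)}=c_kT\omega^2/d^2$. Then $\E Y\ge T\Delta/2$. By \eqref{eq:low}, the Kullback--Leibler divergence between its runs under $h$ and under $h^+$ is at most $CT\epsilon^2=o(1)$. So the two runs can be coupled to agree with probability $1-o(1)$. The variable $X$ has the same law in both, and the Cauchy--Schwarz inequality gives $|\E^+Y-\E Y|=o(T\Delta)$.

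Now generate a reward $r_{t,a}$ for each of the two arms, show the agent only the one it plays, and put
\[
\hat Y=\frac12\sum_t(r_{t,a_t}-r_{t,3-a_t}).
\]
By \eqref{eq:low}, $|\E^+\hat Y-\E^+Y|\le T\epsilon$. Moreover $\epsilon/\Delta\le Cd(\log d)^{k-2}\omega^{k-3}=o(1)$, because $k\ge4$ and $\omega\le d^{-2}$. Therefore $\E^+\hat Y\ge T\Delta/3$ for large $d$. If instead all rewards are fair signs independent of the contexts, then $\hat Y$ has mean zero.

We obtain a distinguisher as follows. Take a prime $q\in[d^2T^3,2d^2T^3]$. Convert $2T^3$ input samples by Lemma~\ref{lem:sim}, and use them for $T^2$ independent runs of the agent. Accept if the average of $\hat Y$ exceeds $c_kT\omega^2/(3d^2)$. This threshold tends to infinity and is at most $T\Delta/6$. Since $|\hat Y|\le T$, the average has variance at most $1$. On LWE inputs, the total simulation error is $O(T^3d^{3/2}/q)=o(1)$. By Chebyshev's inequality the distinguisher has advantage $1-o(1)$, contradicting Assumption~\ref{as:lwe}.

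For the last claim, condition each Gaussian coordinate to lie in $[-\sqrt d,\sqrt d]$, and present the context $x/d$. These contexts satisfy Assumption~\ref{as:smooth} with $\rho=d$. The conditioning changes the law of polynomially many samples by an exponentially small amount. By homogeneity of $\sigma$, the function $h(x)/d$ is a member of $\mathcal R_k$ in the variable $x/d$. The same proof applies with $\psi$, $\epsilon$ and $\Delta$ divided by $d$. \qed

\section{Conclusion}\label{sec:conclusion}
For rewards given by a fixed analytic network, square-root regret with an additive, dimension-free delay cost is achievable in polynomial time against smoothed adaptive contexts. For $k\ge4$ ReLU units it is not achievable under LWE, and the best exponent in the two-armed Gaussian model is $1-1/(k-1)$. It remains open whether Theorem~\ref{thm:analytic} holds without smoothing, what the exponents are for deep ReLU networks and for more arms, and whether gradient training of the network itself can attain these rates.

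\end{document}
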